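\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bff}{\mathbf f}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\Dt}{\Delta t}

\begin{document}

\title[Superlinear Convergence of Exp-ParaDiag]
{Exp-ParaDiag: Sharp Superlinear Convergence for Linear Parabolic PDEs}
\author{Claude}
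\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper replaces the geometric convergence estimates for Exp-ParaDiag, a time-parallel solver with an $\alpha$-circulant preconditioner, by superlinear ones for linear problems. Let the spatial operator be symmetric with eigenvalues $0>-\mu_1\ge-\mu_2\ge\cdots$, and let $0<|\alpha|\le1$. For an unforced problem on a time window of length $T$, with exact starting values and zero initial guess, $k$ GMRES steps reduce the residual by the factor $|\alpha|^k\exp(-T(\mu_1+\dots+\mu_k))$ or better. A fixed-point iteration relaxed with these eigenvalues does the same for the error. We then prove a GMRES bound of this type for exponential BDF schemes of orders one to six, dissipative operators that need not be normal, and arbitrary data. Arbitrary data cost at most a factor proportional to the square root of the number of time steps. For finite difference advection--diffusion problems with Dirichlet conditions in $d$ dimensions, the decay is $\exp(-Ck^{1+2/d})$ with $C>0$ independent of the mesh. For the reaction--diffusion operator and $0<\alpha\le1$, the first bound is sharp up to a mesh-independent constant on an interval, and sharp to leading order in the exponent on a suitable box in each dimension as the mesh is refined.
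\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Diagonalization-based parallel-in-time (PinT) methods solve for all time levels of an evolution problem at once. They go back to \cite{MR}. A block circulant preconditioner for the all-at-once system was proposed in \cite{MPW}, where its identity-plus-low-rank structure gives finite termination of GMRES. The ParaDiag iteration of \cite{GW} couples the two ends of the time window through a parameter $\alpha$. Its convergence factor is at most $\alpha/(1-\alpha)$ for stable one-step methods, and a similar bound holds for stable multistep methods \cite{WZZ}; see also \cite{WZ}. For GMRES, mesh-independent linear rates are proved in \cite{LN,ZLGO} when $\alpha=\mathcal O(\sqrt{\Dt})$. The low-rank structure is used to build other solvers in \cite{GP,KMZ}, and $\alpha$ is adapted during the iteration in \cite{CSF}. The recent preprint \cite{recent} is also devoted to GMRES for these preconditioners; we have not compared its estimates with ours.

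Garai and Chamakuri \cite{GC} combined ParaDiag with exponential integrators and called the result Exp-ParaDiag. For a symmetric spatial operator with largest eigenvalue $-\mu_1<0$, they bound the error after $k$ fixed-point steps of the first-order scheme by
\begin{equation}\label{old}
\left(\frac{|\alpha|e^{-\mu_1T}}{1-|\alpha|e^{-\mu_1T}}\right)^k
\end{equation}
times the initial error \cite[Theorem 2.1]{GC}. For GMRES they state the bounds $\kappa\,(\alpha/(1-\alpha))^k$, with an eigenvector condition number $\kappa$, and $(4\alpha(1-\alpha))^{k/2}$ \cite[Theorems 3.6 and 3.14]{GC}. A second-order analogue of the latter is conjectured \cite[Theorem 4.8]{GC}, and orders three to six are studied numerically. All these rates are geometric in $k$, and none uses the smoothing property of a parabolic equation.

We study the linear problem
\begin{equation}\label{model}
u_t=\cL u+f ,
\end{equation}
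with $\cL=a\Delta-c$, $a>0$, $c\ge0$, as the main example. Let $\cL_h\in\mathbb R^{N_x\times N_x}$ be the discrete operator, let $\mathrm H(Z)=(Z+Z^*)/2$, and let $\mu_1\le\dots\le\mu_{N_x}$ be the eigenvalues of $-\mathrm H(\cL_h)$. Throughout, $\alpha$ is real and nonzero, and
\begin{equation}\label{standing}
\mu_1\ge0,\qquad |\alpha|e^{-\mu_1T}<1 .
\end{equation}
We write $S_k=\mu_1+\dots+\mu_k$. Norms are Euclidean, arithmetic is exact, and GMRES is left-preconditioned and not restarted.

Our results are as follows.
\begin{itemize}
\item In the setting of \eqref{old}, a scalar relaxation replaces that bound by $|\alpha|^ke^{-TS_k}$. GMRES achieves the same factor for the residual without knowing any eigenvalue (Theorem \ref{thmA}).
\item A GMRES bound of the same type holds for every order up to six and every $\cL_h$ satisfying \eqref{standing}, with no eigenvector condition number (Theorem \ref{thmB}). For Dirichlet advection--diffusion problems and $|\alpha|\le1$, a tolerance $\varepsilon$ is reached in $\mathcal O((\log\frac1\varepsilon)^{d/(d+2)})$ steps, where a geometric rate gives $\mathcal O(\log\frac1\varepsilon)$ (Corollary \ref{corPDE}). This count is mesh-independent for unforced problems with zero initial guess. For arbitrary data, $\varepsilon$ is replaced by $\varepsilon/\sqrt N$, where $N$ is the number of time steps.
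\item For symmetric operators with separated eigenvalues, the factor $\alpha^ke^{-TS_k}$ is optimal up to a constant depending on the separation. The lower bound covers Krylov methods that choose a new $\alpha_j\in(0,1]$ in each step, with $\alpha^k$ replaced by $\alpha_1\cdots\alpha_k$ (Theorem \ref{thmC}).
\end{itemize}

Several tools are classical. Superlinear convergence of Krylov methods for compact perturbations of the identity goes back to Winther \cite{Wi} and Moret \cite{Mo}. Polynomials that annihilate outlying eigenvalues appear in \cite{AL}, and lower bounds from $k+1$ eigenvalues in \cite{Gr}. The smoothing of a parabolic flow map is known to make GMRES fast in the computation of periodic orbits \cite{SNGS}. Our contribution is to reduce the multistep ParaDiag system to such a flow map with mesh-independent constants, and to identify the resulting rate from both sides.

Section \ref{sec2} formulates the method and treats symmetric operators. Section \ref{sec3} analyzes GMRES for general operators and data. Section \ref{sec4} contains the lower bounds, and Section \ref{sec5} evaluates the estimates on a test problem from \cite{GC}.

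\section{Formulation and Convergence of Relaxed Exp-ParaDiag}\label{sec2}
Fix an order $s\in\{1,\dots,6\}$ and let
\[
\delta(\xi)=\sum_{j=1}^s\frac{(1-\xi)^j}{j}=\sum_{j=0}^s\delta_j\xi^j
\]
be the generating polynomial of the backward differentiation formula (BDF). With $A=\exp(\Dt\cL_h)$, the exponential BDF scheme is
\begin{equation}\label{scheme}
\sum_{j=0}^s\delta_jA^j\bu_{n-j}=\Dt\,f_n,\qquad n=1,\dots,N .
\end{equation}
The starting values $\bu_{1-s},\dots,\bu_0$ are given, $N\ge s$, and $T=N\Dt$. We call the starting values \emph{exact} if $\bu_n=A\bu_{n-1}$ for $2-s\le n\le0$; this is no restriction when $s=1$. By \eqref{standing}, $\|A\|\le e^{-\mu_1\Dt}\le1$.

Let $C_\alpha\in\mathbb R^{N\times N}$ have ones on the subdiagonal, $\alpha$ in the top right corner and zeros elsewhere. The all-at-once system and its preconditioner are
\begin{equation}\label{system}
\cQ\bu=\bff,\qquad \cQ=\delta(C_0\otimes A),\qquad \cQ_\alpha=\delta(C_\alpha\otimes A),
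\end{equation}
where $\bu=(\bu_1,\dots,\bu_N)$ and $\bff$ collects the forcing and the starting values. Up to the factor $\delta_0$, these are the matrices of \cite[Sections 3--5]{GC} with $N=N_t-s+1$. A system with $\cQ_\alpha$ is solved by two scaled FFTs and $N$ independent spatial solves. For an iterate $\bu^k$ we put
\[
\cM=\cQ_\alpha^{-1}\cQ,\qquad \be^k=\bu-\bu^k,\qquad \br^k=\cQ_\alpha^{-1}(\bff-\cQ\bu^k)=\cM\be^k .
\]

\subsection{Structure of the preconditioned system}
Let $\cZ$ be the space of all $(\bu_1,\dots,\bu_N)$ produced by \eqref{scheme} with $f=0$ and arbitrary starting values. Given any space-time vector $\bv$, take its last $s$ levels as starting values and perform $N$ unforced steps. Denote the result by $\Sigma\bv\in\cZ$. We also write
\[
\Phi=A^N=e^{T\cL_h},\qquad W\bx=(A\bx,A^2\bx,\dots,A^N\bx).
\]
The unforced solution with exact starting values is $W\bu_0$, because $\sum_j\delta_j=0$. For the same reason $\Sigma W=W\Phi$.

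\begin{lemma}\label{lemS}
We have $\cQ_\alpha=\cQ(I-\alpha\Sigma)$. The matrix $\cQ_\alpha$ is invertible, and
\begin{equation}\label{MW}
\cM=(I-\alpha\Sigma)^{-1},\qquad \cM W=W(I-\alpha\Phi)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Since $s\le N$,
\[
(\cQ_\alpha\bv)_n=(\cQ\bv)_n+\alpha\sum_{j=n}^s\delta_jA^j\bv_{N+n-j},
\]
with an empty sum for $n>s$. The recurrence defining $\Sigma\bv$ says that this sum equals $-(\cQ\Sigma\bv)_n$. This proves the first identity.

The block triangular matrix $\cQ$ is invertible because $\delta_0>0$. The eigenvalues of $C_\alpha\otimes A$ have modulus at most $|\alpha|^{1/N}e^{-\mu_1\Dt}<1$. By zero-stability of BDF for $s\le6$ \cite[Section III.3]{HNW}, $\delta$ has no zero in the open unit disc. Thus $\cQ_\alpha$ is invertible, and \eqref{MW} follows from $\Sigma W=W\Phi$.
\end{proof}

\subsection{Convergence in the symmetric setting}
Let $\cL_h$ be symmetric, so that $\Phi$ has the eigenvalues $\phi_j=e^{-\mu_jT}$. We consider the relaxed iteration
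\begin{equation}\label{relaxed}
\bu^k=\bu^{k-1}+\omega_k\,\cQ_\alpha^{-1}(\bff-\cQ\bu^{k-1}),\qquad\omega_k=1-\alpha\phi_k .
\end{equation}
The fixed-point method of \cite{GC} is the choice $\omega_k=1$ and has the same cost per step.

\begin{theorem}\label{thmA}
Let $\cL_h$ be symmetric, let $1\le s\le6$, and suppose that $\be^0=W\bx$ for some $\bx$. For $1\le k\le N_x$, the errors of \eqref{relaxed} satisfy
\begin{equation}\label{estA1}
\|\be_n^k\|\le|\alpha|^ke^{-TS_k}\,\|\be_n^0\|,\qquad n=1,\dots,N,
\end{equation}
and the residuals of GMRES satisfy
\begin{equation}\label{estA2}
\|\br^k\|\le|\alpha|^ke^{-TS_k}\,\|\br^0\| .
\end{equation}
\end{theorem}
\begin{proof}
Put $p_k(z)=\prod_{j=1}^k(1-\omega_jz)$ and $G_k=p_k\big((I-\alpha\Phi)^{-1}\big)$. The matrix $G_k$ is symmetric, commutes with $A$, and has the eigenvalues
\[
\prod_{j=1}^k\frac{\alpha(\phi_j-\phi_i)}{1-\alpha\phi_i},\qquad i=1,\dots,N_x .
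\]
These vanish for $i\le k$. For $j\le k<i$, the inequality $|\alpha|\phi_j<1$ gives
\[
0\le\phi_j-\phi_i\le\phi_j(1-|\alpha|\phi_i)\le\phi_j|1-\alpha\phi_i| .
\]
Hence $\|G_k\|\le|\alpha|^k\phi_1\cdots\phi_k=|\alpha|^ke^{-TS_k}$.

By \eqref{MW}, $p_k(\cM)W=WG_k=(I\otimes G_k)W$. For \eqref{relaxed} we have $\be^k=p_k(\cM)\be^0$, and \eqref{estA1} follows. The vector $\br^0=\cM\be^0$ also lies in the range of $W$, and GMRES gives $\|\br^k\|\le\|p_k(\cM)\br^0\|$. This proves \eqref{estA2}.
\end{proof}

\begin{remark}\label{remA}
The hypothesis $\be^0=W\bx$ is the error relation used in \cite[Theorem 2.1]{GC}. It holds for the zero initial guess when $f=0$ and the starting values are exact. For $s=1$ it holds for arbitrary data after one unrelaxed step, since $I-\cM=-\alpha\Sigma\cM$ maps into $\cZ$, which is then the range of $W$.

The bound \eqref{estA1} is smaller than \eqref{old} for every $k$. It gives convergence for $|\alpha|e^{-\mu_1T}<1$, whereas \eqref{old} requires $|\alpha|e^{-\mu_1T}<1/2$. If $\mu_1>0$, one may therefore take $|\alpha|=1$, for which $C_\alpha$ is unitarily diagonalizable.
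\end{remark}

\begin{remark}
Theorem \ref{thmA} also covers classical ParaDiag with the backward Euler scheme \cite{MPW,LN}. Its preconditioned matrix is $\cM$ with $s=1$ and $A=(I-\Dt\cL_h)^{-1}$. This $A$ is the exponential of a symmetric matrix, and the factor becomes $|\alpha|^k\prod_{j\le k}(1+\Dt\mu_j)^{-N}$.
\end{remark}

\section{Preconditioner for $\mathcal O((\Dt)^s)$ Schemes with General Operators}\label{sec3}
We now allow nonsymmetric $\cL_h$ and arbitrary data. In this case $\cM$ need not be diagonalizable, and the parasitic roots of the BDF scheme are excited.

\subsection{Reduction of the preconditioned system}
The zeros of $\delta$ are simple. Indeed, with $y=1-\xi$ we have $\delta=y\sum_{j<s}y^j/(j+1)$. By the Enestr\"om--Kakeya theorem, its zeros other than $y=0$ satisfy $|y|>1$. The derivative $1+y+\dots+y^{s-1}$ vanishes only when $|y|=1$.

Let $\zeta_1=1,\zeta_2,\dots,\zeta_s$ be the reciprocals of the zeros of $\delta$. They satisfy $|\zeta_i|<1$ for $i\ge2$. The Vandermonde matrix $V=[\zeta_i^{-l}]$, with rows $l=0,\dots,s-1$ and columns $i=1,\dots,s$, is invertible. For $\by=(\by_1,\dots,\by_s)\in(\mathbb C^{N_x})^s$ and $s\le m\le N$, define
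\[
(\cW\by)_n=A^n\sum_{i=1}^s\zeta_i^n\by_i\quad(1\le n\le N),\qquad
\cT_m\bv=(V^{-1}\otimes I)\big(A^l\bv_{m-l}\big)_{l=0}^{s-1}.
\]
Finally, put
\[
\widehat\Phi=\diag(\zeta_i^N)\otimes\Phi,\qquad\widehat\cM=(I-\alpha\widehat\Phi)^{-1},\qquad K_s=\sqrt2\,s\,\|V^{-1}\| .
\]
Here $\|\widehat\Phi\|\le e^{-\mu_1T}$, so $\widehat\cM$ exists. The constant $K_s$ depends only on $s$.

\begin{lemma}\label{lemR}
We have
\begin{equation}\label{inter}
\cM\cW=\cW\widehat\cM,\qquad I-\cM=-\alpha\,\cW\widehat\cM\cT_N .
\end{equation}
Moreover, $\|\cW\|\,\|\cT_N\bv\|\le K_s\sqrt N\max_n\|\bv_n\|$ for every $\bv$, and $\|\cW\|\,\|\cT_N\bv\|\le K_s\|\bv\|$ for $\bv\in\cZ$.
\end{lemma}
\begin{proof}
If $(\bu_n)_{n\ge1-s}$ solves the unforced recurrence, then $\bz_n=A^{-n}\bu_n$ solves $\sum_j\delta_j\bz_{n-j}=0$. Hence $\bz_n=\sum_i\zeta_i^n\by_i$, where $\by=(V^{-1}\otimes I)(A^l\bu_{-l})_{l=0}^{s-1}$. This shows that $\cZ$ lies in the range of $\cW$ and that $\Sigma=\cW\cT_N$. Direct substitution gives
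\begin{equation}\label{TW}
\cT_m\cW=\diag(\zeta_i^m)\otimes A^m .
\end{equation}
Thus $\Sigma\cW=\cW\widehat\Phi$ and $\cT_N\Sigma=\widehat\Phi\cT_N$. Together with \eqref{MW} and $I-\cM=-\alpha\Sigma\cM$, this yields \eqref{inter}.

Since $\|A\|\le1$ and $|\zeta_i|\le1$,
\[
\|\cW\|\le\sqrt{sN},\qquad\|\cT_m\bv\|^2\le\|V^{-1}\|^2\sum_{l=0}^{s-1}\|\bv_{m-l}\|^2 .
\]
Taking $m=N$ gives the first norm estimate. If $\bv\in\cZ$, then \eqref{TW} shows that $\|\cT_N\bv\|\le\|\cT_m\bv\|$ for $s\le m\le N$. We sum the squares over $m=s,2s,\dots,\lfloor N/s\rfloor s$. These indices involve disjoint sets of levels, so
\[
\lfloor N/s\rfloor\,\|\cT_N\bv\|^2\le\|V^{-1}\|^2\|\bv\|^2 .
\]
The second estimate follows from $\lfloor N/s\rfloor\ge N/(2s)$.
\end{proof}

\subsection{Superlinear convergence of GMRES}
We need two facts about singular values $\sigma_1\ge\sigma_2\ge\cdots$. The first is a variant of Moret's estimate \cite{Mo}, and the second is a known inequality for matrix exponentials, see \cite{Co}. We include the short proofs. Both use that the exterior power $\wedge^kZ$ has norm $\sigma_1(Z)\cdots\sigma_k(Z)$.

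\begin{lemma}\label{lemM}
Let $B\in\mathbb C^{m\times m}$ be invertible, $\bx\in\mathbb C^m$ and $0\le k\le m$. There is a polynomial $p$ of degree at most $k$ with $p(0)=1$ and
\[
\|p(B)\bx\|\le\|\bx\|\prod_{j=1}^k\sigma_j(I-B^{-1}).
\]
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Put $\bx_j=B^j\bx$. If $\bx_1,\dots,\bx_k$ are linearly dependent, then $p(B)\bx=0$ for an admissible $p$, because $B$ is invertible. Otherwise the minimum of $\|p(B)\bx\|$ is the distance from $\bx_0$ to their span, which equals
\[
\frac{\|\bx_0\wedge\bx_1\wedge\dots\wedge\bx_k\|}{\|\bx_1\wedge\dots\wedge\bx_k\|}.
\]
With $Z=I-B^{-1}$ we have $Z\bx_j=\bx_j-\bx_{j-1}$. Therefore
\[
\bx_0\wedge\bx_1\wedge\dots\wedge\bx_k=\bx_0\wedge Z\bx_1\wedge\dots\wedge Z\bx_k ,
\]
and the norm of this product is at most $\|\bx_0\|\,\|\wedge^kZ\|\,\|\bx_1\wedge\dots\wedge\bx_k\|$.
\end{proof}

\begin{lemma}\label{lemC}
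Let $\nu_1\le\dots\le\nu_m$ be the eigenvalues of $-\mathrm H(Z)$, where $Z\in\mathbb C^{m\times m}$. Then $\prod_{j\le k}\sigma_j(e^{TZ})\le e^{-T(\nu_1+\dots+\nu_k)}$ for $k\le m$.
\end{lemma}
\begin{proof}
We have $\wedge^ke^{TZ}=\exp(TZ^{[k]})$, where $Z^{[k]}$ is the additive compound. Its Hermitian part is $\mathrm H(Z)^{[k]}$, whose largest eigenvalue is $-(\nu_1+\dots+\nu_k)$. The logarithmic norm bound for the exponential gives the claim.
\end{proof}

From now on, $\nu_1\le\dots\le\nu_{sN_x}$ denote the numbers
\begin{equation}\label{nu}
\mu_j+\frac1\Dt\log\frac1{|\zeta_i|},\qquad1\le j\le N_x,\quad1\le i\le s,
\end{equation}
in increasing order.

\begin{theorem}\label{thmB}
Let $\cL_h$ and $\alpha$ satisfy \eqref{standing}, and let $1\le s\le6$. For any right-hand side, any initial guess with $\br^0\neq0$, and $1\le k\le sN_x+1$, GMRES satisfies
\begin{equation}\label{estB}
\|\br^k\|\le\frac{K_s\,\chi}{1-|\alpha|e^{-\mu_1T}}\;|\alpha|^k\,e^{-T(\nu_1+\dots+\nu_{k-1})}\,\|\br^0\| ,
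\end{equation}
where $\chi=\sqrt N\max_n\|\br_n^0\|/\|\br^0\|\le\sqrt N$. If $\be^0\in\cZ$, then \eqref{estB} holds with $\chi=1$.
\end{theorem}
\begin{proof}
Observe that $\widehat\Phi=e^{TZ}$ for
\[
Z=\Dt^{-1}\diag(\log\zeta_i)\otimes I+I\otimes\cL_h ,
\]
and that $-\mathrm H(Z)$ has the eigenvalues \eqref{nu}. Also $I-\widehat\cM^{-1}=\alpha\widehat\Phi$. Put $\by=\widehat\cM\cT_N\br^0$. By Lemmas \ref{lemM} and \ref{lemC}, there is a polynomial $p$ of degree at most $k-1$ with $p(0)=1$ and
\[
\|p(\widehat\cM)\by\|\le|\alpha|^{k-1}e^{-T(\nu_1+\dots+\nu_{k-1})}\|\by\| .
\]
The polynomial $(1-z)p(z)$ is a candidate in step $k$ of GMRES. It may have complex coefficients, but $\cM$ and $\br^0$ are real, so taking the real parts of the coefficients does not increase the residual. By \eqref{inter},
\[
\|\br^k\|\le\|p(\cM)(I-\cM)\br^0\|=|\alpha|\,\|\cW p(\widehat\cM)\by\|\le|\alpha|\,\|\cW\|\,\|p(\widehat\cM)\by\| .
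\]
Now use $\|\by\|\le(1-|\alpha|e^{-\mu_1T})^{-1}\|\cT_N\br^0\|$ and the first norm estimate of Lemma \ref{lemR}. This gives \eqref{estB}. The space $\cZ$ is invariant under $\Sigma$ and hence under $\cM$. So $\be^0\in\cZ$ implies $\br^0\in\cZ$, and the second norm estimate gives $\chi=1$.
\end{proof}

\begin{remark}\label{remB}
The condition $\be^0\in\cZ$ holds for the zero initial guess when $f=0$, whatever the starting values. It also holds for arbitrary data if the initial guess is the result of one unrelaxed fixed-point step.

If $s=1$, or if $\Dt(\mu_k-\mu_1)\le\min_{i\ge2}\log(1/|\zeta_i|)$, then $\nu_j=\mu_j$ for $j\le k$. Thus the parasitic roots do not affect the exponent as long as the time step resolves the first $k$ modes. For comparison, the condition number in \cite[Theorem 3.6]{GC} is at least $e^{\mu_{N_x}(T-\Dt)}$, since the eigenvector matrix there contains the block $A^{1-N}$ in diagonalized form.
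\end{remark}

\begin{remark}\label{remStag}
For $\be^0$ in the range of $W$, estimate \eqref{estA2} implies the bound of \cite[Theorem 3.14]{GC}. It also implies the bound conjectured in \cite[Theorem 4.8]{GC} when $\alpha>0$ and $\alpha+\alpha^2\le1/2$. These two statements cannot hold for every initial guess, for the following reason.

Let $\cL_h$ be symmetric, $s\in\{1,2\}$ and $\alpha>0$. Let $\bv$ have a unit eigenvector $\bx$ for $\mu_1$ at level $N$ and zeros elsewhere. Then $(\Sigma\bv)_n=\beta_ne^{-\mu_1n\Dt}\bx$, with $\beta_n=1$ for $s=1$ and $\beta_n=\frac32-\frac123^{-n}$ for $s=2$. Let $\bz$ be $\Sigma\bv$ with its last $s$ levels set to zero, so that $\Sigma\bz=0$. At $\by=\bv+\frac\alpha2\bz$,
\[
\langle(I-\alpha\Sigma)\by,\by\rangle\le1-\tfrac14\alpha^2\|\bz\|^2\le1-\tfrac14\alpha^2(N-s)e^{-2\mu_1T},
\]
which is negative for large $N$. The same quadratic form is positive at $\bz$, so it vanishes at some $\by\ne0$. For $\br^0=\cM^{-1}\by$ we get $\langle\br^0,\cM\br^0\rangle=0$, and hence $\br^1=\br^0$.
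\end{remark}

\subsection{Mesh-independent estimates for advection--diffusion}
Let $\Omega_h$ be any set of $N_x$ points of the grid $h_1\mathbb Z\times\dots\times h_d\mathbb Z$, and let $|\Omega_h|=N_xh_1\cdots h_d$ be its volume. Let $\Delta_h$ be the $(2d+1)$-point Laplacian on $\Omega_h$ with homogeneous Dirichlet conditions. We consider
\begin{equation}\label{ade}
\cL_h=a\Delta_h-cI+B_h,\qquad a>0,\quad c\ge0,\quad\mathrm H(B_h)\preceq0 .
\end{equation}
For example, $B_h$ may be the centered or upwind discretization of advection with a constant velocity of any size. With $b_d$ the volume of the unit ball in $\mathbb R^d$, put
\[
\gamma=\frac{16\,d}{d+2}\;a\,\big(b_d|\Omega_h|\big)^{-2/d}.
\]
The next lemma is the argument of Li and Yau \cite{LY} on a grid; see also \cite{BL}.

\begin{lemma}\label{lemLY}
For \eqref{ade} we have $S_k\ge ck+\gamma k^{1+2/d}$ for $1\le k\le N_x$.
\end{lemma}
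\begin{proof}
By the min--max principle it suffices to take $B_h=0$, $c=0$ and $a=1$. Let $v_1,\dots,v_k$ be the first $k$ eigenvectors, extended by zero and orthonormal for the weight $w=h_1\cdots h_d$. On $D=\prod_i[-\pi/h_i,\pi/h_i]$ define
\[
G(\xi)=(2\pi)^{-d}\sum_{j=1}^k\Big|w\sum_{x\in\Omega_h}v_j(x)e^{-\mathrm ix\cdot\xi}\Big|^2 .
\]
Parseval's identity gives $\int_DG=k$, and Bessel's inequality gives $G\le(2\pi)^{-d}|\Omega_h|$. Moreover,
\[
S_k=\int_D\sum_{i=1}^d\frac4{h_i^2}\sin^2\Big(\frac{h_i\xi_i}2\Big)G(\xi)\,d\xi\ge\frac4{\pi^2}\int_D|\xi|^2G(\xi)\,d\xi .
\]
Among nonnegative functions on $\mathbb R^d$ with the same two constraints, the second moment is smallest for the one that equals its upper bound on a ball centered at the origin. The radius is $R=2\pi(k/(b_d|\Omega_h|))^{1/d}$ and the moment is $\frac d{d+2}R^2k$. This proves the lemma.
\end{proof}

\begin{corollary}\label{corPDE}
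Let $\cL_h$ be given by \eqref{ade}, let $0<|\alpha|\le1$ and $1\le s\le6$, and let $\chi$ be as in Theorem \ref{thmB}. Then for all $k\ge1$,
\[
\|\br^k\|\le\frac{K_s\,\chi}{1-e^{-\gamma T}}\,|\alpha|^k\exp\Big(-cT(k-1)-\gamma Ts^{-2/d}(k-1)^{1+2/d}\Big)\|\br^0\| .
\]
In particular, for $0<\varepsilon<1$ we have $\|\br^k\|\le\varepsilon\|\br^0\|$ as soon as
\[
k\ge1+\left(\frac{s^{2/d}}{\gamma T}\,\log\frac{K_s\,\chi}{(1-e^{-\gamma T})\,\varepsilon}\right)^{d/(d+2)} .
\]
\end{corollary}
\begin{proof}
Lemma \ref{lemLY} gives $\mu_1\ge\gamma$, so \eqref{standing} holds. Suppose that $k_i$ of the numbers $\nu_1,\dots,\nu_m$ come from the root $\zeta_i$. By Lemma \ref{lemLY} and convexity,
\[
\nu_1+\dots+\nu_m\ge\sum_{i=1}^sS_{k_i}\ge cm+\gamma s\,(m/s)^{1+2/d}.
\]
Insert this in \eqref{estB} with $m=k-1$. For $k>sN_x$ the residual is zero, because $I-\cM$ has rank at most $sN_x$ by \eqref{inter}.
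\end{proof}

Apart from $\chi$, these estimates involve the mesh only through the volume $|\Omega_h|$, and they do not involve the advection at all.

\section{Sharpness of the Convergence Estimates}\label{sec4}
In this section $\cL_h$ is symmetric with $\mu_1>0$, the problem is unforced, the starting values are exact, and the initial guess is zero. Thus $\bu=W\bu_0$. The order $s\le6$ is arbitrary. For $\alpha\in(0,1]$, let $\rho_k$ be the supremum of $\|\br^k\|/\|\br^0\|$ for GMRES over all $\bu_0\ne0$.

\subsection{A lower bound for variable parameters}
Given $\alpha_1,\alpha_2,\ldots\in(0,1]$, define
\[
\cV_0=\{0\},\qquad\cV_j=\cV_{j-1}+\cQ_{\alpha_j}^{-1}\big(\mathbb R\bff+\cQ\cV_{j-1}\big).
\]
The space $\cV_k$ contains the $k$-th iterate of the fixed-point method with any scalar relaxation, of GMRES, and of their versions with a varying parameter. Methods that apply $e^{T\cL_h}$ directly, or that use matrix-valued relaxation, are outside this class.

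\begin{theorem}\label{thmC}
Let $1\le k<N_x$, and suppose that $\mu_{j+1}-\mu_j\ge g>0$ for $1\le j\le k$. Put $\Pi=\prod_{m=1}^k(1-e^{-mgT})$. There is a vector $\bu_0\ne0$ such that, for all $\alpha_1,\dots,\alpha_k\in(0,1]$ and all $\bv\in\cV_k$,
\begin{equation}\label{low1}
\|\bu-\bv\|\ge\tfrac12\Pi^3\,\alpha_1\cdots\alpha_k\,e^{-TS_k}\|\bu\| .
\end{equation}
Moreover, for every $\alpha\in(0,1]$,
\begin{equation}\label{low2}
\tfrac12\Pi^3\,\alpha^ke^{-TS_k}\le\rho_k\le\alpha^ke^{-TS_k}.
\end{equation}
\end{theorem}
\begin{proof}
Put $q_j(z)=\prod_{l\le j}(1-\alpha_lz)$. Since $\bff=\cQ W\bu_0$, induction with \eqref{MW} shows that every element of $\cV_j$ has the form $Wp(\Phi)q_j(\Phi)^{-1}\bu_0$ with $\deg p\le j-1$. The polynomial $q_k-p$ has leading coefficient $(-1)^k\alpha_1\cdots\alpha_k$. Hence
\[
\bu-\bv=(-1)^k\alpha_1\cdots\alpha_k\,WP(\Phi)q_k(\Phi)^{-1}\bu_0
\]
for a monic polynomial $P$ of degree $k$.

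For $1\le i\le k+1$ put $D_i=\prod_{l\le k+1,\,l\ne i}(\phi_i-\phi_l)$, and let $\Lambda=\sum_i|D_i|^{-1}$. Let $\bx_i$ be orthonormal eigenvectors of $\cL_h$ for these indices. The vectors $W\bx_i$ are nonzero and orthogonal. Choose $\bu_0=\sum_it_i\bx_i$ so that
\[
w_i:=t_i^2\|W\bx_i\|^2=\frac1{\Lambda|D_i|}.
\]
Then $\|\bu\|^2=\sum_iw_i=1$. The $k$-th divided difference of $P$ equals one, so the Cauchy--Schwarz inequality gives
\[
1=\sum_i\frac{P(\phi_i)}{D_i}\le\Lambda\sum_iw_i|P(\phi_i)|\le\Lambda\Big(\sum_iw_iP(\phi_i)^2\Big)^{1/2}.
\]
Because $0<q_k(\phi_i)\le1$, we obtain $\|\bu-\bv\|\ge\alpha_1\cdots\alpha_k/\Lambda$.

It remains to bound $\Lambda$. From $|\phi_i-\phi_l|\ge\max\{\phi_i,\phi_l\}(1-e^{-|i-l|gT})$ we get
\[
|D_i|\ge\Pi^2\,\phi_1\cdots\phi_{i-1}\,\phi_i^{\,k+1-i}.
\]
For $i=k+1$ the right-hand side is $\Pi^2e^{-TS_k}$. For $i\le k$ it equals $\Pi^2e^{-TS_k}\prod_{l=i}^k(\phi_i/\phi_l)$, which is at least $\Pi^2e^{-TS_k}e^{(k-i)gT}$. Since $\Pi\le1-e^{-gT}$,
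\[
\Lambda\le\Pi^{-2}e^{TS_k}\Big(1+\frac1{1-e^{-gT}}\Big)\le2\,\Pi^{-3}e^{TS_k}.
\]
This proves \eqref{low1}.

For \eqref{low2}, take all $\alpha_j=\alpha$ and run GMRES on the problem with data $(I-\alpha\Phi)\bu_0$ in place of $\bu_0$. Its initial residual is the vector $\bu=W\bu_0$ above. Its $k$-th residual is $\bu-\bv$ for some $\bv$ in the span of $\cM\bu,\dots,\cM^k\bu$, which lies in $\cV_k$. So \eqref{low1} gives the lower bound, and the upper bound is \eqref{estA2}.
\end{proof}

\subsection{The reaction--diffusion operator}
We apply Theorem \ref{thmC} to $\cL_h=a\Delta_h-cI$ with Dirichlet conditions and a fixed $\alpha\in(0,1]$. In one dimension it determines $\rho_k$ up to a constant.

\begin{corollary}\label{cor1D}
On an interval of length $\ell$, for every uniform mesh, every time step and $1\le k<N_x$,
\[
\frac12\exp\Big(-\frac{\pi^2\ell^2}{24\,aT}\Big)\le\frac{\rho_k}{\alpha^ke^{-TS_k}}\le1 .
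\]
\end{corollary}
\begin{proof}
Here $\mu_j=c+4ah^{-2}\sin^2(j\theta)$ with $\theta=\pi h/(2\ell)$ and $h=\ell/(N_x+1)$. For $1\le j<N_x$ the angle $(2j+1)\theta$ lies in $[3\theta,\pi-3\theta]$, so
\[
\mu_{j+1}-\mu_j=4ah^{-2}\sin\theta\,\sin((2j+1)\theta)\ge12a/\ell^2=:g .
\]
Expanding the logarithms gives
\[
-\log\Pi\le\sum_{n\ge1}\frac1{n(e^{ngT}-1)}\le\frac{\pi^2}{6gT}.
\]
Now apply \eqref{low2}.
\end{proof}

In higher dimensions, multiple eigenvalues can make GMRES faster on particular domains. The next result shows that the exponent $1+2/d$ cannot be increased in general.

\begin{corollary}\label{corBox}
Let $d\ge1$ and $\Omega=\prod_{i=1}^d(0,\ell_i)$ with $\ell_i=2^{-(i-1)/(2d)}$, and use a uniform mesh in each direction. Let $\rho_k^*$ be either the lower or the upper limit of $\rho_k$ as $\max_ih_i\to0$, with arbitrary time steps. Then
\[
\lim_{k\to\infty}\frac{\log\rho_k^*}{k^{1+2/d}}=-\frac{4\pi^2d}{d+2}\;aT\,\big(b_d|\Omega|\big)^{-2/d}.
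\]
\end{corollary}
\begin{proof}
With $\vartheta=2^{1/d}$, the Dirichlet eigenvalues of $-\Delta$ are $\pi^2\sum_im_i^2\vartheta^{i-1}$ for $m\in\mathbb N^d$. Call them $\lambda_1\le\lambda_2\le\cdots$. Weyl's law states that $\lambda_j\sim4\pi^2(j/(b_d|\Omega|))^{2/d}$.

Since $x^d-2$ is irreducible, $\eta=\sum_i(m_i^2-\tilde m_i^2)\vartheta^{i-1}$ is a nonzero algebraic integer whenever $m\ne\tilde m$. The product of its images under the $d$ embeddings of $\mathbb Q(\vartheta)$ is a nonzero integer. Each image has modulus at most $\sum_i(m_i^2+\tilde m_i^2)\vartheta^{i-1}$. If both indices belong to the first $k+1$ eigenvalues, it follows that $|\eta|\ge(2\lambda_{k+1}/\pi^2)^{1-d}$. These eigenvalues are therefore separated by at least $c_0k^{-2}$, with $c_0>0$ independent of $k$.

The eigenvalues of $-\Delta_h$ are $\sum_i4h_i^{-2}\sin^2(m_i\pi h_i/(2\ell_i))$. Each converges to its continuous counterpart and is at least $4/\pi^2$ times as large. Hence $\mu_j\to c+a\lambda_j$ for every fixed $j$. For fixed $k$ and fine meshes, \eqref{low2} applies with $g=ac_0k^{-2}/2$. Since $\Pi\ge(1-e^{-gT})^k$, we obtain
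\[
\log\rho_k^*=-aT(\lambda_1+\dots+\lambda_k)+\mathcal O(k\log k).
\]
Weyl's law completes the proof.
\end{proof}

The limit differs from the mesh-uniform constant $\gamma T$ only in that $4\pi^2$ replaces $16$.

\section{Illustration of the Bounds}\label{sec5}
We evaluate the estimates for a test problem of \cite{GC}, with $\Omega=(-1,1)$, $(a,c)=(0.1,0.1)$, $h=1/128$ and $T=4$, and we take $\alpha=1$. The first eigenvalues are $\mu_j\approx0.1+0.2467j^2$. The entries of Table \ref{tab} are values of the formulas, not the output of a solver.

\begin{table}[ht]
\centering
\caption{The geometric and the superlinear bound for $\alpha=1$}\label{tab}
\begin{tabular}{lcccc}
\toprule
$k$&1&2&3&4\\
\midrule
Bound \eqref{old}&$0.33$&$0.11$&$3.7\cdot10^{-2}$&$1.2\cdot10^{-2}$\\
Theorem \ref{thmA}&$0.25$&$3.2\cdot10^{-3}$&$3.0\cdot10^{-7}$&$2.8\cdot10^{-14}$\\
\bottomrule
\end{tabular}
\end{table}

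For these values of $k$ we have $gT\approx2.96$ and $\frac12\Pi^3>0.42$, so $\rho_k$ lies between $0.42$ and $1$ times the last row. In the worst case GMRES therefore needs exactly four iterations to reduce the residual by $10^{-10}$. The bound \eqref{old} reaches this level after $21$ iterations.

\section{Conclusion}
For linear parabolic problems, GMRES with the Exp-ParaDiag preconditioner converges superlinearly, at a rate governed by the partial sums of the eigenvalues of the symmetric part of the spatial operator. This holds for all BDF orders up to six and without normality. In the symmetric case a relaxed fixed-point iteration satisfies the same bound, and matching lower bounds hold when the eigenvalues are separated.

The gain comes from diffusion. When $aT$ is very small, the factor $|\alpha|^k$ dominates during the first iterations. Nonlinear problems, time-dependent coefficients and the effect of rounding errors are not covered by our analysis and remain to be studied.

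\end{document}
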